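# Typical nonconvergence of the alternating direction method of multipliers for slightly nonconvex framelet denoising of large images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Shen proved that the alternating direction method of multipliers (ADMM) minimizes $f(x)+g(Mx)$, with a penalty parameter independent of the dimension, when $\rho_1>\rho_2\|M\|^2$. Here $\rho_1$ is the strong convexity modulus of $f$ and $\rho_2$ is the weak convexity modulus of $g$. We show that the constant in this condition cannot be lowered, even if convergence is required only for typical data. We consider the denoising of an $N\times N$ image with the minimax concave penalty on all bands of the piecewise linear tight framelet. The ratio $\rho_1/\rho_2$ is any number below one and sufficiently close to one, and ADMM starts from a prescribed point or from the noisy image. For every bounded image corrupted by Gaussian noise, and every fixed penalty $\rho>2\rho_2$ outside a countable set, a positive fraction of the pixels fail to converge with probability $1-e^{-\Omega(N^2)}$. The penalty threshold for convergence grows at least like a power of $N$ with high probability, and at least exponentially in $N$ in the worst case.

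**Keywords:** ADMM; Weakly convex function; Tight framelet; Average-case lower bound

## 1 Introduction

### 1.1 Motivation and problem

Weakly convex regularizers shrink large coefficients less than the $\ell_1$ norm does, and they are often combined with a redundant sparsifying transform $M$. This leads to the strongly and weakly convex combinational optimization (SWCCO) problem

$$\min_x f(x)+g(Mx),\tag{1}$$

with $f$ strongly convex of modulus $\rho_1$ and $g$ weakly convex of modulus $\rho_2$. Let $L_\rho(x,y,p)=f(x)+g(y)+\langle p,Mx-y\rangle+\frac\rho2\|Mx-y\|^2$. For $\rho>\rho_2$, ADMM is the iteration

$$\begin{cases}x^{k+1}=\arg\min_x L_\rho(x,y^k,p^k),\\ y^{k+1}=\arg\min_y L_\rho(x^{k+1},y,p^k),\\ p^{k+1}=p^k+\rho(Mx^{k+1}-y^{k+1}).\end{cases}\tag{2}$$

Its primal residual is $r^k=Mx^k-y^k$.

Suppose that $M^TM=I$ and that a critical point exists. Zhang and Shen [1] showed that (2) converges, with $\|r^k\|^2=o(1/k)$, whenever

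$$\rho_1>\rho_2,\qquad \rho>2\rho_2+\frac{8\rho_2^2}{\rho_1-\rho_2}.\tag{3}$$

Thus one penalty works for all data at all resolutions. They proposed weakening the first condition as future work.

We study this question for the denoising case of the imaging model in [1]:

$$f(x)=\frac{\rho_1}2\|x-d\|^2,\qquad g(y)=\sum_i\varphi(y_i),\qquad \varphi(t)=\begin{cases}\tau|t|-\rho_2t^2/2,&|t|\le\tau/\rho_2,\\ \tau^2/(2\rho_2),&|t|>\tau/\rho_2.\end{cases}\tag{4}$$

Here $d$ is an $N\times N$ image, $\varphi$ is the minimax concave penalty [2], and $M$ is the piecewise linear tight framelet of Ron and Shen [3]. Our aim is to show that, when $\rho_1$ is slightly smaller than $\rho_2$, noise alone prevents convergence on large images.

### 1.2 Related work

Convex models with a weakly convex term have been treated by ADMM for tight frames [4], by the primal–dual hybrid gradient method [5], and by an adaptive ADMM that also allows $\rho_1=\rho_2\|M\|^2$ [6]. The divergent scalar examples in [1, 5] use parameters below $2\rho_2$.

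When convexity is lost, the standard theory requires a surjectivity or range condition [7, 8], which a redundant frame does not satisfy. Some analyses of imaging models assume instead that $p^{k+1}-p^k\to0$; see [9, Theorem 7.7]. Our results show that this assumption typically fails for (4) in the regime considered here.

Two recent papers are closest to ours. Xie, Yang and Li [10] prove local convergence for large penalties under a second-order condition, and exhibit a two-cycle from a chosen initial point. Lin, Yang, Chen and Ma [11] prove global convergence for sufficiently large fixed penalties under a subtransversality condition, and give counterexamples when that condition is weakened. Their condition holds for (4) by Hoffman's error bound, because the graph of $\partial g$ is a finite union of polyhedra. Hence each instance of (4), with a given initial point, has a finite penalty threshold. We bound this threshold from below. We know of no earlier result showing that ADMM fails with high probability on a standard imaging model with random noise.

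**Table 1** Results for model (4). The last two rows require Assumption 3.1.

| | Moduli | Data | Penalty threshold |
|---|---|---|---|
| Zhang and Shen [1] | $\rho_1>\rho_2$ | all | bounded independently of $N$ |
| Lin et al. [11] | any | one fixed instance | finite |
| Theorem 4.1 | $\rho_1$ slightly below $\rho_2$ | bounded image plus Gaussian noise | at least $(\rho_2-\rho_1)N^{1/\beta}$ with high probability, for a constant $\beta$ |
| Theorem 4.2 | $\rho_1$ slightly below $\rho_2$ | almost all of an open set | at least $(\rho_2-\rho_1)2^{(N-19)/3}$ |

We use the Douglas–Rachford form of ADMM [12]. Our probabilistic step is a rare-region argument of the kind used for Lifshitz tails [13]. The usual proof that an iteration avoids unstable fixed points [14] needs a random initial point and a local diffeomorphism. Neither is available here, and we replace that proof by an algebraic argument in the penalty parameter.

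### 1.3 Contributions

There is an absolute constant $\delta_0>0$ for which the following statements hold. Let $1-\delta_0\le\rho_1/\rho_2<1$, and start ADMM for (4) from a prescribed point or from $(y^0,p^0)=(Md,0)$.

- Let $d$ be a bounded image plus Gaussian noise, and fix $\rho>\rho_2$ outside a countable set. With probability $1-e^{-\Omega(N^2)}$, a positive fraction of the entries of $r^k$ do not tend to zero. If $\rho>2\rho_2$, a positive fraction of the pixels of $x^k$ do not converge.
- For such data and large $N$, with probability at least $1-e^{-N}$, ADMM fails for almost every $\rho\in(\rho_2,(\rho_2-\rho_1)N^{1/\beta}]$. The constant $\beta$ depends only on the image bound and the noise level, measured in units of $\tau/\rho_2$.
- For almost all images in a nonempty open set, ADMM fails for almost every $\rho\in(\rho_2,(\rho_2-\rho_1)2^{(N-19)/3}]$.

Section 2 fixes the notation. Section 3 constructs local patterns in the data that prevent convergence. Section 4 derives the lower bounds, and Section 5 concludes.

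## 2 Preliminaries

Images are functions on $(\mathbb Z/N\mathbb Z)^2$. The framelet filters, indexed by $-1,0,1$, are

$$h_0=\tfrac14(1,2,1),\qquad h_1=\tfrac{\sqrt2}4(1,0,-1),\qquad h_2=\tfrac14(-1,2,-1).$$

The rows of $M$ are indexed by $(a,b,s,t)$, with $a,b\in\{0,1,2\}$:

$$(Mx)_{a,b,s,t}=\sum_{i,j=-1}^1h_a(i)h_b(j)\,x(s+i,t+j).$$

The *window* of this row is the $3\times3$ square centered at $(s,t)$. We write $I(Q)$ for the rows whose windows meet a pixel set $Q$, and $M_A$ for the submatrix with row set $A$. The following facts are immediate from the filters.

- $M^TM=I$, $\|Mx\|_\infty\le\|x\|_\infty$ and $\|M^Tp\|_\infty\le8\|p\|_\infty$.
- The nine coefficients of a window determine its nine pixels.
- Nonzero entries of $M$ have modulus in $[1/16,1/4]$. Every row is nonzero at the four corners of its window.

After rescaling the variables and the objective, we may take $\tau=\rho_2=1$. Put

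$$\alpha=\rho_1,\qquad\delta=1-\alpha,\qquad\kappa=\frac{\rho}{\rho+\alpha},\qquad \rho>1.$$

If $p\in\partial\varphi(y)$, then $|p|\le1$. If also $y\ne0$, then

$$p+y=\operatorname{sgn}(y)\max\{1,|y|\}.\tag{5}$$

Let $z^k=p^k+\rho y^k$. For $k\ge1$, the $y$-step gives $\rho y^k=Y(z^k)$, where $Y$ acts entrywise by

$$Y(z)=\begin{cases}0,&|z|\le1,\\ \frac{\rho}{\rho-1}(z-\operatorname{sgn}z),&1\le|z|\le\rho,\\ z,&|z|\ge\rho.\end{cases}$$

The $x$-step is $(\alpha+\rho)x^{k+1}=\alpha d+M^T(\rho y^k-p^k)$. For $k\ge1$ we therefore have

$$x^{k+1}=\kappa x^k+\frac{\alpha d-M^T(2p^k-p^{k-1})}{\alpha+\rho},\tag{6}$$

$$z^{k+1}=z^k-Y(z^k)+\kappa MM^T\big(2Y(z^k)-z^k\big)+\kappa\alpha Md.\tag{7}$$

**Definition 2.1** A triple $(x,y,p)$ is *critical on* a pixel set $Q$ if $p\in\partial g(y)$, $y_i=(Mx)_i$ for $i\in I(Q)$, and $\alpha(x-d)+M^Tp=0$ on $Q$.

**Lemma 2.2** *The iterates of* (2) *for model* (4) *are bounded, and the following statements hold.*

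(i) *If $r^k_i\to0$ for all $i\in I(Q)$, then every cluster point is critical on $Q$.*

(ii) *If $\rho>2$ and $(Mx^k)_i$ converges, then $r_i^k\to0$.*

*Proof* We have $\|p^k\|_\infty\le1$ for $k\ge1$. Since $\kappa<1$, equation (6) bounds $x^k$, and the multiplier update then bounds $y^k$.

(i) On $Q$, equation (6) gives $x^{k+1}-x^k=\kappa(x^k-x^{k-1})+o(1)$, so these differences tend to zero. Now pass to the limit in (6) and in $p^k\in\partial g(y^k)$.

(ii) Let $m=\lim(Mx^k)_i$, and let $\Gamma$ be a primitive of $Y-\rho m$. It is convex, and $\Gamma'$ has Lipschitz constant $\rho/(\rho-1)<2$. Moreover, $z_i^{k+1}=z_i^k-\Gamma'(z_i^k)+o(1)$.

Let $\bar z$ maximize $\Gamma$ over the cluster points of $z_i^k$. Then $\bar z=\tilde z-\Gamma'(\tilde z)$ for some cluster point $\tilde z$. Such a gradient step strictly decreases $\Gamma$ unless $\Gamma'(\tilde z)=0$. Hence $\bar z=\tilde z$ minimizes $\Gamma$, and so does every cluster point. Thus $\Gamma'(z^k_i)\to0$, which means $y^k_i\to m$. □

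We use two standard results.

- *Chevalley's theorem* [15, Theorem 3.16]. If a subset of $\mathbb C^n$ is defined by finitely many polynomial conditions $P=0$ or $P\ne0$, then its projection to one coordinate is finite or has finite complement.
- *Chernoff's bound* [16, Theorem 4.5]. If a sum of independent Bernoulli variables has mean $\mu$, then it is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 Nonconvergence analysis

**Assumption 3.1**

(i) $0<\delta\le\delta_0$, where $\delta_0\le1/2$ is an absolute constant chosen in the proofs of Lemmas 3.1 and 3.2.

(ii) Either $(y^0,p^0)$ is fixed independently of $d$ and $\rho$, or $(y^0,p^0)=(Md,0)$.

*Remark 1* We construct a pattern of data that determines every critical point inside a thin rectangle, whatever the rest of the image is. There, a direction of negative curvature is blocked by the vanishing framelet coefficients, but only exponentially weakly. This makes ADMM unstable unless $\rho$ is exponentially large in the length of the rectangle.

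In this section, $C$ and $c$ denote positive absolute constants that may change from line to line. Fix an even integer $J\ge2$, with $N\ge3J+7$. Using integer intervals, define

$$\Lambda=[-J+1,2J-1]\times\{0\},\qquad\Omega=\Lambda+[-2,2]^2,\qquad\Omega'=\Omega+[-2,2]^2.$$

Vectors in $\mathbb R^\Omega$ are extended by zero. We distinguish the following sets of rows.

- $R$ consists of the rows whose windows lie in $\Omega$. Equivalently, $R=I(\Lambda)$.
- $E=I(\Omega)\setminus R$.
- $S\subset R$ consists of $(1,2,0,0)$, $(1,2,J,0)$, and one further row for each $-J<s<2J$ with $s\ne J$. That row is $(0,2,s,0)$ for even $s$ and $(2,2,s,0)$ for odd $s$. Thus $|S|=3J$.
- $U=R\setminus S$. It contains the two rows $i_\pm=(0,0,J,\pm1)$.

Put $V=\{\zeta\in\mathbb R^\Omega:M_S\zeta=0\}$. To $\zeta\in\mathbb R^\Omega$ we associate the sequence

$$u(s)=\tfrac12\zeta(s,0)-\tfrac14\big(\zeta(s,1)+\zeta(s,-1)\big),\qquad -J\le s\le2J.$$

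Finally, let $n_0=n_1=1$ and $n_{s+1}=2n_s+n_{s-1}$, so that $n_J\ge2^{J-1}$. Define

$$\gamma_s=\gamma_{-s}=\gamma_{2J-s}=(-1)^{s(s+1)/2}n_s,\qquad0\le s\le J.$$

**Lemma 3.1**

(i) *The rows of $M_S$ are independent, and $\zeta\in V$ if and only if $u$ is a multiple of $\gamma$.*

(ii) *No row in $U$ vanishes identically on $V$.*

(iii) *For $\zeta\in\mathbb R^\Omega$ and $\eta=M\zeta$,*

$$|\eta_{i_+}-\eta_{i_-}|\le C\|\eta_E\|,\qquad \|\zeta\|\le C\big(\|\eta_E\|+\|\eta_S\|+|\eta_{i_+}|\big),\tag{8}$$

$$\|\zeta\|\le C\big(\|\eta_E\|+3^J\|\eta_S\|\big).\tag{9}$$

(iv) *If $\delta_0$ is small enough, every nonzero $\zeta\in V$ satisfies*

$$c\|\zeta\|^2\le\alpha\|\zeta\|^2-\|M_U\zeta\|^2<\alpha\|\zeta\|^2.\tag{10}$$

*Proof* Write $(Bu)(s)=u(s-1)+2(-1)^su(s)+u(s+1)$. Up to fixed nonzero factors, the entries of $M_S\zeta$ are

$$u(1)-u(-1),\qquad u(J+1)-u(J-1),\qquad (Bu)(s)\quad(-J<s<2J,\ s\ne J).$$

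(i) If these all vanish, then $u(\pm1)=-u(0)$, and the remaining values are determined successively. The sequence $\gamma$ is a solution. The map $\zeta\mapsto u$ is onto a space of dimension $3J+1$, so the $3J$ rows are independent.

(ii) Consider a row $(a,b,s,t)\in U$. If $t=\pm1$ or $s\in\{-J,2J\}$, one of its corner pixels occurs in no row of $S$, and we take $\zeta$ supported at that pixel.

Otherwise, if $b\ne2$, take $\zeta$ supported on $\{s+1\}\times[-1,1]$, orthogonal to $h_2$ but not to $h_b$.

In the remaining case, take $u=\gamma$. The row applies $h_a$ to $(\gamma_{s-1},\gamma_s,\gamma_{s+1})$. The filter $h_1$ gives zero only at $s=0,J$. The values given by $h_0$ and $h_2$ add up to $\gamma_s\ne0$, so at most one vanishes. Neither vanishes at $s=J$, since $n_J>n_{J-1}$. Hence only the rows in $S$ give zero.

(iii) Every pixel of $\Omega\setminus\Lambda$ lies in a window that is not contained in $\Omega$. The nine coefficients of that window determine the pixel, so

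$$\|\zeta|_{\Omega\setminus\Lambda}\|\le C\|\eta_E\|.$$

This also bounds $u(-J)$ and $u(2J)$, and reduces the estimate of $\zeta$ to that of $u$.

On an interval with zero boundary values, $B=A+2\Sigma$, where $A$ is the adjacency matrix of a path and $\Sigma=\operatorname{diag}((-1)^s)$. Since $A\Sigma=-\Sigma A$, we have $B^2=A^2+4I\succeq4I$. For general boundary values it follows that

$$2\|u|_{(s_0,s_1)}\|\le\|(Bu)|_{(s_0,s_1)}\|+|u(s_0)|+|u(s_1)|.\tag{11}$$

Because $J$ is even, each of $\eta_{i_+}$ and $\eta_{i_-}$ equals $\frac18(Bu)(J)$ plus a fixed combination of pixels outside $\Lambda$. This gives the first inequality in (8). With (11) on $(-J,2J)$, it also gives the second.

For (9), put $w(s)=u(s)-u(-s)$. Then $w(0)=0$, $|w(1)|\le3\|\eta_S\|$, and

$$|w(s+1)|\le2|w(s)|+|w(s-1)|+8\|\eta_S\|,\qquad1\le s<J.$$

By induction, $|w(s)|\le8\cdot3^s\|\eta_S\|$. Hence $|u(J)|\le C\|\eta_E\|+8\cdot3^J\|\eta_S\|$. Now apply (11) on $(-J,J)$ and on $(J,2J)$.

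(iv) On $V$, the identity $M^TM=I$ gives $\alpha\|\zeta\|^2-\|M_U\zeta\|^2=\|M_E\zeta\|^2-\delta\|\zeta\|^2$. The lower bound follows from (9). The windows in $\Omega$ cover $\Omega$, so $M_R$ is injective on $\mathbb R^\Omega$. This gives the strict upper bound. □

The next lemma constructs the data. Its lower bound on their measure is what will give a power of $N$ in Section 4.

**Lemma 3.2** *Under Assumption* 3.1(i)*, there is an open set $\mathcal D_J\subset[-C,C]^{\Omega'}$, of Lebesgue measure at least $e^{-CJ}$, with the following property. If $d|_{\Omega'}\in\mathcal D_J$, there are $y^*,p^*\in\mathbb R^R$ with*

$$y_i^*=0,\quad|p_i^*|<\tfrac12\quad(i\in S),\qquad0<|y_i^*|<1\quad(i\in U),$$

*such that every triple critical on $\Omega'$ satisfies $(y_R,p_R)=(y^*,p^*)$ and $|y_i|\ge7$ for $i\in E$.*

*Proof* *Step 1: the data on $\Omega$.* Let $\varepsilon=c_03^{-J}$, where $c_0\le1/50$ is a small absolute constant. Let $\mathcal P$ be the open set of pairs $(x^*,p_S^*)\in V\times(-\frac12,\frac12)^S$ for which $y^*=M_Rx^*$ satisfies

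$$\|x^*\|_\infty<1,\qquad y_i^*\ne0\quad(i\in U),\qquad0<\pm y^*_{i_\pm}<\varepsilon.$$

Put $p_i^*=\operatorname{sgn}y_i^*-y_i^*$ for $i\in U$, and define

$$d|_\Omega=x^*+\alpha^{-1}M_R^Tp^*.\tag{12}$$

Then $\|d|_\Omega\|_\infty\le17$, and $(x^*,p^*)$ solves the following system in $\mathbb R^\Omega\times\mathbb R^R$:

$$\alpha(x-d|_\Omega)+M_R^Tp=0,\qquad p_i\in\partial\varphi((Mx)_i)\quad(i\in R).\tag{13}$$

*Step 2: system* (13) *has no other solution.* Let $(x,p)$ be a solution. Put $y=M_Rx$, $\zeta=x-x^*$, $\eta=M\zeta$, and

$$e_i=(p_i+y_i-p_i^*-y_i^*)\eta_i,\qquad i\in R.$$

Weak convexity gives $e_i\ge0$. Subtract the two instances of (13), take the inner product with $\zeta$, and use $\|\zeta\|^2=\|\eta_R\|^2+\|\eta_E\|^2$. This yields

$$\sum_{i\in R}e_i+\|\eta_E\|^2=\delta\|\zeta\|^2.\tag{14}$$

For $i\in S$, equation (5) gives $e_i\ge\frac12\max\{|\eta_i|,\eta_i^2\}$. Therefore

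$$\|\eta_E\|\le\sqrt\delta\,\|\zeta\|,\qquad\|\eta_S\|\le\min\big\{\sqrt{2\delta}\,\|\zeta\|,\ 2\delta\|\zeta\|^2\big\}.\tag{15}$$

If $\eta_{i_+}\le-2\varepsilon$, then $y_{i_+}\le\eta_{i_+}/2<0$, and (5) gives $e_{i_+}\ge\eta_{i_+}^2/2$. By (14), and by the same argument for $i_-$,

$$\eta_{i_+}\ge-2\varepsilon-\sqrt{2\delta}\,\|\zeta\|,\qquad \eta_{i_-}\le2\varepsilon+\sqrt{2\delta}\,\|\zeta\|.$$

Together with (8) and (15), these inequalities give $\|\zeta\|\le C\sqrt\delta\,\|\zeta\|+C\varepsilon$. For small $\delta_0$ we obtain $\|\zeta\|\le C\varepsilon$. Now (9) and the quadratic bound in (15) give

$$\|\zeta\|\le C\big(\sqrt\delta+3^J\varepsilon\big)\|\zeta\|.$$

Hence $\zeta=0$ if $\delta_0$ and $c_0$ are small. Then $p_U=p_U^*$, and Lemma 3.1(i) gives $p_S=p_S^*$.

*Step 3: the measure.* By Lemma 3.1(i), the pixels of $\Omega$ other than $(s,0)$, $-J\le s\le2J$, $s\ne J$, are free coordinates on $V$. Choose all of them except $(J,\pm2)$ in $(-\frac1{50},\frac1{50})$. Since $|\gamma_s|\le|\gamma_J|$, the dependent pixels have modulus at most $3/50$.

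The conditions on $y^*_{i_\pm}$ then restrict each of the pixels $(J,\pm2)$ to an interval of length $8\varepsilon$ inside $(-1,1)$. By Lemma 3.1(ii), the conditions $y_i^*\ne0$ remove a null set. Coordinate projection does not increase volume, so $\mathcal P$ has measure at least $e^{-CJ}$.

By Step 2, the map (12) is injective on $\mathcal P$. It is locally affine, and its derivative is block triangular with respect to $\mathbb R^\Omega=V\oplus\operatorname{ran}M_S^T$. One diagonal block is the compression of $I-\alpha^{-1}M_U^TM_U$ to $V$, whose eigenvalues are at least $c$ by (10). The other block is $\alpha^{-1}M_S^T$.

Each row of $M_S$ is an integer vector times $1/16$ or $\sqrt2/16$. Independence and the Cauchy–Binet formula give $\det(M_SM_S^T)^{1/2}\ge16^{-3J}$. The image of $\mathcal P$ is therefore open and has measure at least $e^{-CJ}$.

*Step 4: the data around $\Omega$.* Put $\omega=0$ on $\Omega$, and

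$$\omega(s,t)=1200\cdot10^{(s\bmod3)+3(t\bmod3)}\quad\text{on }\Omega'\setminus\Omega.$$

Every row in $E$ has a corner pixel outside $\Omega$, and the exponents within a window are distinct. Comparing its largest nonzero term with the others gives

$$|(M\omega)_i|\ge1200\left(\tfrac1{16}-\tfrac14\cdot\tfrac19\right)>40,\qquad i\in E.$$

Let $\mathcal D_J$ consist of the data given by (12) on $\Omega$ and satisfying $|d-\omega|<1$ on $\Omega'\setminus\Omega$. This set has the stated size.

A triple critical on $\Omega'$ has $|x-d|\le8/\alpha\le16$ there, and hence $|x-\omega|\le33$. Thus $|y_i|\ge7$ and $p_i=0$ for $i\in E$. It follows that $(x|_\Omega,p_R)$ solves (13), and Step 2 completes the proof. □

At these critical points, the slopes of $Y$ on $S$, $U$ and $E$ are $0$, $\rho/(\rho-1)$ and $1$, respectively. We now find an unstable left eigenvector of (7) that does not depend on the slopes elsewhere.

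Let $\Theta$ be diagonal, with entries

$$-\frac1{\lambda-1}\ \text{ on }S,\qquad\theta:=\frac{\rho+1}{(\rho-1)\lambda+1}\ \text{ on }U,\qquad\frac1\lambda\ \text{ elsewhere}.$$

Put $K(\rho,\lambda)=\kappa^{-1}I-M^T\Theta M$. Since $M^TM=I$,

$$K=\Big(\frac\alpha\rho+\frac{\lambda-1}\lambda\Big)I+\frac{2\lambda-1}{\lambda}\left(\frac{M_S^TM_S}{\lambda-1}-\frac{M_U^TM_U}{(\rho-1)\lambda+1}\right).\tag{16}$$

Thus $K$ preserves $\mathbb R^\Omega$, and we regard it as a matrix on that space. Suppose that $K\xi=0$, and put $\ell=\kappa\Theta M\xi$. Both $\ell$ and $M\xi$ are supported on $R\cup E$, and

$$M^T\ell=\xi,\qquad(I-D)\ell+\kappa(2D-I)M\xi=\lambda\ell\tag{17}$$

for every diagonal matrix $D$ having the above slopes on $R\cup E$.

**Lemma 3.3** *If $1<\rho\le\delta2^{J-2}$, then $K(\rho,\lambda)$ is singular for some real $\lambda>1$.*

*Proof* Let $v(s,0)=\gamma_s$ for $0<s<2J$, and let $v$ vanish elsewhere. It is supported on $\Lambda$, so $M_Ev=0$. Only the rows centered at $s=0,1,2J-1$ contribute to $M_Sv$, and they give $\|M_Sv\|^2=5/64$. Since $\|v\|\ge2^{J-1}$, the number $\sigma=\|M_Sv\|/\|v\|$ lies in $(0,2^{-J})$.

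At $\lambda=1+\sigma$ we have $1+1/\rho-\sigma\le\theta\le2$. Hence

$$\frac{\langle v,Kv\rangle}{\|v\|^2}=1+\frac\alpha\rho+\sigma-\theta(1-\sigma^2)\le-\frac\delta\rho+4\sigma<0.$$

The matrix $K$ is symmetric and continuous in $\lambda>1$, and it tends to $\kappa^{-1}I$ as $\lambda\to\infty$. Its least eigenvalue must therefore vanish for some $\lambda>1$. □

Instability alone does not suffice. The map (7) has singular pieces, which could send an open set of data exactly onto the stable set. The next lemma excludes this for all but countably many penalties.

An *itinerary* of length $k$ specifies an affine branch of $Y$ for each row at each time $1\le j<k$. Let $D_j$ be its diagonal matrix of slopes at time $j$, and put

$$T_j=I-D_j+\kappa MM^T(2D_j-I).$$

Along a fixed itinerary, $z^k$ is affine in $d$, with linear part $\kappa\alpha W(\rho)$, where

$$W(\rho)=\sum_{j=1}^kT_{k-1}\cdots T_jM+\iota\frac\rho\alpha T_{k-1}\cdots T_1M.\tag{18}$$

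Empty products are the identity. Here $\iota=0$ for a fixed initial point and $\iota=1$ for $(Md,0)$. We regard $W$ as a rational function of $\rho$.

**Lemma 3.4** *Under Assumption* 3.1*, fix an itinerary. Only finitely many $\rho>1$ admit $\lambda>1$ and a nonzero $\xi\in\mathbb R^\Omega$ such that*

$$K(\rho,\lambda)\xi=0,\qquad(1-\lambda)W(\rho)^T\ell=\xi,\qquad\text{where }\ell=\kappa\Theta M\xi.\tag{19}$$

*Proof* Let $\mathcal Z$ be the set of complex solutions $(\rho,\lambda,\xi)$ of (19) with $\xi\ne0$ and with no denominator equal to zero. We claim that no sequence in $\mathcal Z$ has $\lambda\to1$.

Suppose otherwise. Normalize $\|\xi\|=1$ and pass to a subsequence with $\xi\to\xi^\circ$ and $\rho\to\rho^\circ\in\mathbb C\cup\{\infty\}$.

*Case 1: $\rho^\circ=0$.* Then $\kappa\to0$, so $(\lambda-1)\ell_S\to0$ and $\ell_E\to0$. From $M^T\ell=\xi$ we get $(\lambda-1)M_U^T\ell_U\to0$. The vector $\ell_U$ lies in the range of $M_U$, on which $M_U^T$ is injective. Hence $(\lambda-1)\ell\to0$. Since $W$ is bounded near $\rho=0$, this contradicts (19).

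*Case 2: $\rho^\circ\ne0$.* Multiply $K\xi=0$ by $\lambda-1$ and use (16). In the limit, $M_S\xi^\circ=0$.

Next take the Hermitian inner product of $\rho K\xi=0$ with $\xi^\circ$. The term containing $M_S$ vanishes, and we obtain

$$\rho(1-\lambda)\longrightarrow m:=\alpha-\|M_U\xi^\circ\|^2.$$

By (10), applied to real and imaginary parts, $0<m<\alpha$. In particular, $\rho^\circ=\infty$.

It follows that $\kappa\to1$ and that the entries of $\Theta$ outside $S$ tend to $1$. Thus $\ell_i\to(M\xi^\circ)_i$ for $i\notin S$. The identity $M^T\ell=\xi$ then gives $M_S^T\ell_S\to0$. By independence, $\ell_S\to0$, so $\|\ell\|\to1$.

Each $D_j$ tends to an orthogonal projection $D_j^\infty$. Hence

$$T_j\longrightarrow\tfrac12\big(I+(2MM^T-I)(2D_j^\infty-I)\big),$$

which has norm at most one. From (18),

$$\limsup\|(1-\lambda)W^T\ell\|\le\iota m/\alpha<1.$$

This again contradicts (19), and the claim is proved.

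The projection of $\mathcal Z$ to the $\lambda$-coordinate therefore omits a neighborhood of $1$. By Chevalley's theorem, it is finite. For each fixed $\lambda>1$, the rational function $\det K(\rho,\lambda)$ is not identically zero, because $\rho K\to\alpha I$ as $\rho\to0$. It has finitely many zeros, which proves the lemma. □

Let $\mathcal X$ be the union of these finite sets over all $N$, all $J$, all translates of $\Omega$, all itineraries and both values of $\iota$. It is countable and depends only on $\alpha$.

**Theorem 3.5** *Suppose that Assumption* 3.1 *holds, $1<\rho\le\delta2^{J-2}$ and $\rho\notin\mathcal X$. For almost every image $d$ with $d|_{\Omega'}\in\mathcal D_J$, there is a row $i\in I(\Omega')$ such that $r_i^k\not\to0$. If $\rho>2$, there is also a pixel in $\Omega''=\Omega'+[-2,2]^2$ at which $x^k$ does not converge. The same holds for every translate of the construction.*

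*Proof* Choose $\lambda>1$ and $\xi\ne0$ by Lemma 3.3, and put $\ell=\kappa\Theta M\xi$. These choices do not depend on $d$.

Suppose that $d|_{\Omega'}\in\mathcal D_J$ and $r^k_i\to0$ on $I(\Omega')$. By Lemmas 2.2(i) and 3.2,

$$(y_R^k,p_R^k)\to(y^*,p^*),\qquad\liminf_k|y_i^k|\ge7\quad(i\in E).$$

Hence, from some time $k_0$ on, each row in $R\cup E$ uses a fixed affine branch of $Y$, with the slope required in (17). By (7) and (17), the numbers $a_k=\langle\ell,z^k\rangle$ satisfy

$$a_{k+1}=\lambda a_k+\kappa\alpha\langle\xi,d\rangle+b,\qquad k\ge k_0.$$

The constant $b$ depends on $d$ only through the signs of $y_U^*$. Since $a_k$ is bounded and $\lambda>1$, we must have

$$(1-\lambda)a_{k_0}=\kappa\alpha\langle\xi,d\rangle+b.$$

For a fixed itinerary of length $k_0$ and fixed signs, this is an affine equation in $d$. Its normal vector is $\kappa\alpha\big((1-\lambda)W^T\ell-\xi\big)$, which is nonzero because $\rho\notin\mathcal X$. Thus all such $d$ lie in a countable union of hyperplanes.

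This proves the first assertion. The second follows from Lemma 2.2(ii), since the windows of $I(\Omega')$ lie in $\Omega''$. The argument applies unchanged to translates. □

## 4 Polynomial and exponential lower bounds

### 4.1 Noisy images

A pattern of length $J$ occurs at a given place with probability at least exponentially small in $J$, and it defeats penalties up to an exponential in $J$. Combining these two facts gives a power law.

**Theorem 4.1** *For all $L,\nu>0$ there is $\beta=\beta(L,\nu)>0$ with the following property. Suppose that Assumption* 3.1 *holds. Let $d$ be a deterministic image $\bar x$, with $\|\bar x\|_\infty\le L$, plus independent $\mathcal N(0,\nu^2)$ noise at each pixel. Let*

$$\bar\rho\ge2,\qquad q=(\delta/\bar\rho)^\beta,\qquad N\ge1/q.$$

(i) *Fix $\rho\in(1,\bar\rho]\setminus\mathcal X$. With probability at least $1-e^{-qN^2}$, at least $qN^2$ entries of $r^k$ do not tend to zero and, if $\rho>2$, at least $qN^2$ pixels of $x^k$ do not converge.*

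(ii) *With probability at least $1-e^{-qN^2}$, these conclusions hold simultaneously for almost every $\rho\in(1,\bar\rho]$.*

*In particular, if $\delta N^{1/\beta}\ge2$, then with probability at least $1-e^{-N}$ ADMM fails to converge for almost every $\rho\in(1,\delta N^{1/\beta}]$.*

*Proof* Let $J$ be the least even integer with $\delta2^{J-2}\ge\bar\rho$. Since $\bar\rho/\delta\ge4$, we have $4\le J\le3\log_2(\bar\rho/\delta)$. Hence $q\le2^{-\beta J/3}$.

On $[-C,C]$, the density of each pixel of $d$ is bounded below by a positive constant depending only on $L$ and $\nu$. Since $|\Omega'|=9(3J+7)$, Lemma 3.2 shows that a given translate of $\Omega'$ carries a pattern from $\mathcal D_J$ with probability at least $e^{-C_1J}$. Here $C_1=C_1(L,\nu)>0$. Choose $\beta$ so that

$$2^{-\beta j/3}\le\frac{e^{-C_1j}}{416(3j+11)}\qquad\text{for all }j\ge2.$$

Then $N\ge1/q\ge3J+11$.

The rectangle $\Omega''$ has size $(3J+11)\times13$, so the image contains at least $N^2/(52(3J+11))$ disjoint translates of it. The corresponding pattern events are independent, and their expected number is at least $8qN^2$. By Chernoff's bound, at least $qN^2$ of them occur, except with probability at most $e^{-qN^2}$. This event does not depend on $\rho$.

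The law of $d$ is absolutely continuous, so Theorem 3.5 applies almost surely to every pattern that occurs. Disjoint translates give distinct rows and distinct pixels. This proves (i).

Each iterate is continuous in $(\rho,d)$, so the sets involved are Borel. Since $\mathcal X$ is countable, Fubini's theorem gives (ii). For the last assertion, take $\bar\rho=\delta N^{1/\beta}$, so that $q=1/N$. □

*Remark 2* The constants have not been optimized, and our $\beta$ is very large. Theorem 4.1 is asymptotic and does not predict failure at ordinary image sizes. It also gives no lower bound on the amplitude of the oscillations, so a stopping test with a positive tolerance may still be met.

### 4.2 Worst-case images

**Theorem 4.2** *Suppose that Assumption* 3.1 *holds and $N\ge13$. There is a nonempty open set of $N\times N$ images, with pixels bounded by an absolute constant, such that almost every $d$ in this set satisfies*

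$$\limsup_{k\to\infty}\|Mx^k-y^k\|>0\quad\text{for almost every }\rho\in\big(1,\delta2^{(N-19)/3}\big].$$

*Proof* Let $J$ be the largest even integer with $3J+7\le N$. Then $J\ge2$ and $J-2\ge(N-19)/3$. Take the images with $d|_{\Omega'}\in\mathcal D_J$ and $|d|<1$ elsewhere. Apply Theorem 3.5 and Fubini's theorem. □

## 5 Conclusions

For framelet denoising, the ratio $\rho_1/\rho_2=1$ is the limit of convergence theorems with a resolution-independent penalty. Above it, the bound (3) of Zhang and Shen works for every image. Slightly below it, almost every fixed penalty fails on large noisy images with overwhelming probability. The convergence threshold then grows at least polynomially in the side length for noisy images, and at least exponentially in the worst case. The objective is coercive and piecewise quadratic, and the iterates are bounded, so assuming boundedness or the Kurdyka–Łojasiewicz property does not help.

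Our proof covers the piecewise linear framelet with all bands penalized, no blur, and ratios $\rho_1/\rho_2$ close to one. It leaves a countable set of penalties undecided. Extensions to other frames and to deblurring remain open, as does the question whether a penalty polynomial in $N$ suffices with high probability.

## References

1. Zhang, T., Shen, Z.: A fundamental proof of convergence of alternating direction method of multipliers for weakly convex optimization. J. Inequal. Appl. **2019**, 128 (2019)
2. Zhang, C.-H.: Nearly unbiased variable selection under minimax concave penalty. Ann. Stat. **38**(2), 894–942 (2010)
3. Ron, A., Shen, Z.: Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator. J. Funct. Anal. **148**(2), 408–447 (1997)
4. Parekh, A., Selesnick, I.W.: Convex denoising using non-convex tight frame regularization. IEEE Signal Process. Lett. **22**(10), 1786–1790 (2015)
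5. Möllenhoff, T., Strekalovskiy, E., Moeller, M., Cremers, D.: The primal-dual hybrid gradient method for semiconvex splittings. SIAM J. Imaging Sci. **8**(2), 827–857 (2015)
6. Bartz, S., Campoy, R., Phan, H.M.: An adaptive alternating direction method of multipliers. J. Optim. Theory Appl. **195**, 1019–1055 (2022)
7. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**(4), 2434–2460 (2015)
8. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. **78**, 29–63 (2019)
9. Wu, C., Liu, Z., Wen, S.: A general truncated regularization framework for contrast-preserving variational signal and image restoration: motivation and implementation. arXiv:1611.08817 (2016)
10. Xie, X., Yang, L., Li, Q.: Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751 (2026)
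11. Lin, H., Yang, J., Chen, S., Ma, S.: Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172 (2026)
12. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
13. Simon, B.: Lifschitz tails for the Anderson model. J. Stat. Phys. **38**, 65–76 (1985)
14. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
15. Harris, J.: Algebraic Geometry: A First Course. Springer, New York (1992)
16. Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press, Cambridge (2005)
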